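# Interdependent Defense Games with Partial Protection: Computing All Equilibria under a Single Attack and Weak Spillovers

Claude

*Autonomous unpublished manuscript*

## Abstract

In an *interdependent defense (IDD) game*, the sites of a network choose whether to invest in security against a strategic attacker, whose attack may be transferred to a neighbor of its target. Chan, Ceyko and Ortiz compute all mixed-strategy Nash equilibria (MSNE) of single-attack games in which investment gives *no* protection against transfers. We extend their theorem to partial protection on arbitrary directed graphs. We define two spillover indices, $\kappa$ and $\sigma$, both of which are zero in their setting. For single-attack games with $\kappa<1$ and $\sigma<1$, we prove that the MSNE form a convex polytope. In time polynomial in the input size and $\log(1/\epsilon)$, we compute a polytope of $\epsilon$-MSNE that comes within $\epsilon$ of *every* exact MSNE. To compute one $\epsilon$-MSNE in such time, $\kappa\le1$ suffices. Neither threshold can be raised. Under any bound on $\kappa$ above 1, finding one $\epsilon$-MSNE is PPAD-hard for inverse-polynomial $\epsilon$. Under any bound on $\sigma$ above 1, computing all MSNE in the above sense is NP-hard.

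## 1 INTRODUCTION

An organization can be harmed by an attack aimed at someone else. Malware passes from a supplier to its customers, and unscreened cargo passes from one carrier to the next. The value of a security measure therefore depends on what the neighbors do and on where the attacker chooses to strike.

The *interdependent security (IDS) games* of Kunreuther and Heal [2003] capture the first dependence. The *IDD games* of Chan, Ceyko and Ortiz [2012] add the second. Their model has a parameter $\alpha_i$, the probability that a transferred attack gets past the security of site $i$. Their main theorem computes all MSNE in polynomial time when there is at most one attack and every $\alpha_i$ equals 1.

The latter assumption removes the strategic interaction along the edges. A site's best response then ignores its neighbors, and the payoff from attacking a site depends on that site's investment alone. Once some $\alpha_i<1$, the equilibrium conditions are coupled and quadratic. In this work we determine how much coupling the theorem can tolerate.

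**Related Work.** Chan and Ortiz [2015] and Chan et al. [2017] study general $\alpha_i$. They show that it is hard to decide whether a given attacker strategy is part of an equilibrium. They also give an FPTAS for one approximate equilibrium on directed trees with a single source, and heuristics for other graphs. We know of no earlier algorithm for all MSNE under partial protection, and of no earlier PPAD-hardness result for IDD games. Kearns and Ortiz [2003] and Chan and Ortiz [2014] treat IDS games, which have no attacker. Lou et al. [2015] and Kaźmierowski and Dziubiński [2023] treat other models with many defenders.

We borrow several ideas. Organizing the equilibria by the attacker's payoff goes back to Chan et al. [2012]. Weak interaction is a familiar route to uniqueness in network games [Bramoullé et al., 2014], and diagonal dominance gives monotone solution paths in linear complementarity problems [Pang and Chandrasekaran, 1985]. We use the metric of Thompson [1963], and a composition of reciprocal maps like the one in matrix scaling [Menon, 1967]. Our reductions use the threshold games of Papadimitriou and Peng [2021] and repeated folding of an interval by rectifiers, as in Telgarsky [2016].

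**Our Contribution.** All results concern single-attack games. The index $\kappa$ measures the blockable risk that enters a site, and $\sigma$ measures the blockable risk that leaves it.

1. If $\kappa<1$ and $\sigma<1$, we characterize all MSNE exactly and compute them to accuracy $\epsilon$, in the sense of Definition 2 (Theorem 1).
2. If $\kappa\le1$, we compute one $\epsilon$-MSNE, whatever $\sigma$ is (Theorem 2).
3. Any bound on $\kappa$ above 1 makes one $\epsilon$-MSNE PPAD-hard to find, even if $\sigma$ is below an arbitrarily small constant (Theorem 3). The hard graphs are acyclic and $\epsilon$ is inverse polynomial. So the FPTAS for trees does not extend to acyclic graphs unless PPAD is solvable in polynomial time.
4. Any bound on $\sigma$ above 1 makes computing all MSNE NP-hard, even if $\kappa$ is below an arbitrarily small constant (Theorem 4).

Both algorithms work on every directed graph. They run in time polynomial in the input size and $\log(1/\epsilon)$, even when the indices are exponentially close to 1. The reductions are proved in the appendix.

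## 2 IDD GAMES

Each site $i\in[n]$ has an investment cost $C_i>0$, a loss $L_i>0$ and a transfer vulnerability $\alpha_i\in[0,1]$. Attacking $i$ costs the attacker $c_i>0$. If $i$ has invested, the attack is stopped. Otherwise it harms $i$ with probability $\widehat p_i>0$, and it is transferred to $j$ with probability $\widehat q_{ij}$, where $\widehat q_{ii}=0$ and $\widehat p_i+\sum_j\widehat q_{ij}\le1$. A transferred attack harms $j$ with probability $\alpha_j$ if $j$ has invested, and with probability 1 otherwise.

Each site minimizes its investment cost plus its expected loss. The attacker maximizes the total expected loss minus the cost of attacking. We keep the following assumption of Chan et al. [2012] throughout.

**Assumption 1** *The attacker targets at most one site.*

The parameters are rational, with total bit length $N$. We write $\Lambda=2^{p(N)}$, where $p$ is a fixed polynomial large enough for the finitely many estimates in which $\Lambda$ appears. Vector inequalities, minima and quotients are coordinatewise, and $z^+\equiv\max(z,0)$.

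### 2.1 MIXED STRATEGIES

Let $u_i$ be the probability that site $i$ does *not* invest. Let $y_i$ be the probability that $i$ is targeted, and let $y_0\equiv1-\sum_{i=1}^n y_i$. Define

$$d_i\equiv\widehat p_iL_i,\qquad \Delta_i\equiv\frac{C_i}{d_i},\qquad T_{ij}\equiv\frac{(1-\alpha_j)\widehat q_{ij}}{\widehat p_j},\qquad W_{ij}\equiv T_{ij}d_j,$$

$$a_i\equiv d_i+\sum_j\widehat q_{ij}\alpha_jL_j,\qquad A(u)\equiv a+Wu.$$

The attacker receives $G_0\equiv0$ for not attacking and

$$G_i(u)\equiv u_iA_i(u)-c_i$$

for attacking $i$. Site $i$ gains $d_i(R_i-\Delta_i)$ by investing rather than not investing, where

$$R_i\equiv y_i+\sum_jy_ju_jT_{ji}.$$

**Definition 1** *A profile $(u,y)$ is an $\epsilon$-MSNE if no player gains more than $\epsilon$ by deviating. That is, for all $i\in[n]$ and $0\le k\le n$,*

$$u_id_i(R_i-\Delta_i)\le\epsilon,\qquad(1-u_i)d_i(\Delta_i-R_i)\le\epsilon,\qquad G_k-\sum_jy_jG_j\le\epsilon.\tag{1}$$

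*An MSNE is a $0$-MSNE.*

The left-hand sides of (1) are $\Lambda$-Lipschitz in $(u,y)$. Under partial protection the MSNE can be irrational, so we must say what it means to compute all of them.

**Definition 2** *An $\epsilon$-description is a list of rational polytopes, given by linear inequalities, such that every point of their union is an $\epsilon$-MSNE and every exact MSNE is within $\ell_\infty$-distance $\epsilon$ of their union. An algorithm computes all MSNE in polynomial time if it outputs an $\epsilon$-description in time polynomial in $N$ and $\log(1/\epsilon)$.*

### 2.2 MODEL ASSUMPTIONS

The *incoming* and *outgoing spillover indices* are

$$\kappa\equiv\max_i\frac1{\Delta_i}\sum_j\Delta_jT_{ji},\qquad\sigma\equiv\max_i\sum_jT_{ij}.$$

We will see that no site $j$ is targeted with probability above $\Delta_j$ in equilibrium. The next assumption thus ensures that transfer risk alone never makes a site invest.

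**Assumption 2** $\kappa<1$.

The last assumption limits how strongly the value of a target responds to its children's investments.

**Assumption 3** $\sigma<1$.

If every $\alpha_i=1$, then $\kappa=\sigma=0$. Whatever the other parameters are, both assumptions hold when the $\alpha_i$ are close enough to 1.

They can also hold far from that case. If every $\widehat p_i>1/2$, then $\sigma\le2\max_i(1-\widehat p_i)<1$. If moreover $\Delta_i\widehat q_{ij}=\Delta_j\widehat q_{ji}$ for all $i,j$, then $\kappa\le\max_i(1-\widehat p_i)/\widehat p_i<1$. Such games are covered for *every* $\alpha\in[0,1]^n$.

Chan et al. [2012] also impose the *cost conditions* $\Delta_i<1$ and $c_i<a_i$. Our algorithms do not need them, and our hard instances satisfy them.

## 3 MSNE UNDER PARTIAL PROTECTION

### 3.1 CHARACTERIZING THE MSNE

We first show that the attacker's payoff determines all investment probabilities. For positive vectors, let $D(u,u')\equiv\max_i|\log(u_i/u_i')|$. Given a vector $b>0$, let

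$$H(u)\equiv b/A(u),\qquad F(u)\equiv\min(\mathbf 1,H(u)).$$

**Lemma 1** *The maps $H$ and $F$ strictly decrease $D$ between distinct positive vectors. Each has a unique positive fixed point, to which its iterates converge. On $(0,1]^n$, the map $F$ contracts by the factor $1-\min_ia_i/A_i(\mathbf 1)$.*

*Proof.* In logarithmic coordinates, the Jacobian of $H$ has absolute row sums $1-a_i/A_i(u)$. A box $\{0<u\le\bar u\}$ is convex and complete in these coordinates, and on it the row sums are at most $1-\min_ia_i/A_i(\bar u)$. Truncation at $\mathbf 1$ does not increase $D$. Now apply Banach's theorem, with $\bar u=b/a$ for $H$ and $\bar u=\mathbf 1$ for $F$. ∎

For $v\ge0$, let $F_v$ be the map $F$ with $b_i=v+c_i$, and let $u(v)$ be its fixed point. Lemma 1 gives

$$D(u,u(v))\le\Lambda\,D(u,F_v(u))\qquad\text{for }u\in(0,1]^n.\tag{2}$$

Define $g_i(v)\equiv A_i(u(v))-c_i-v$. The same contraction estimate, applied at $u=u(v')$, shows that $u(\cdot)$ and $g(\cdot)$ are $\Lambda$-Lipschitz. The fixed-point equation gives

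$$1-u_i(v)=\frac{g_i(v)^+}{A_i(u(v))},\qquad G_i(u(v))=v+\min(0,g_i(v)).\tag{3}$$

We turn to the attacker. Suppose $\kappa<1$. For $u,\theta\in[0,1]^n$, consider the linear system

$$y_i=\theta_ir_i,\qquad r_i\equiv\Delta_i-\sum_jy_ju_jT_{ji}.\tag{4}$$

The map $y\mapsto(\theta_ir_i)_i$ is a $\kappa$-contraction in the norm $\max_i|y_i|/\Delta_i$, and it sends the box $[0,\Delta]$ into itself. So (4) has a unique solution $y(u,\theta)$, and there $(1-\kappa)\Delta_i\le r_i\le\Delta_i$. Since $1/(1-\kappa)$ has polynomial bit length, both this solution and its *mass*

$$m(u,\theta)\equiv\sum_iy_i(u,\theta)$$

are $\Lambda$-Lipschitz. Finally, let

$$\Theta(v)\equiv\{\theta\in[0,1]^n:\ \theta_i=1\text{ if }g_i(v)>0,\ \ \theta_i=0\text{ if }g_i(v)<0\}.$$

**Proposition 1** *Suppose $\kappa<1$. Then $(u,y)$ is an MSNE with attacker payoff $v$ if and only if*

1. *$v\ge0$ and $u=u(v)$;*
2. *$y=y(u,\theta)$ for some $\theta\in\Theta(v)$; and*
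3. *$m(u,\theta)\le1$, with equality if $v>0$.*

*Proof.* Take an MSNE. Then $v\ge G_0=0$. If $y_i>0$, then $G_i=v\ge0$, so $u_i>0$ and hence $R_i\le\Delta_i$. In particular $y\le\Delta$. If $y_i=0$, it follows that $R_i\le\kappa\Delta_i<\Delta_i$, so $u_i=1$.

Thus, for each $i$, one of the inequalities $u_i\le1$ and $u_iA_i(u)\le v+c_i$ is tight. This says that $u=F_v(u)$.

Since $R\le\Delta$, the numbers $\theta_i\equiv y_i/r_i$ lie in $[0,1]$. If $g_i(v)>0$, then $u_i<1$, so $R_i=\Delta_i$ and $\theta_i=1$. If $g_i(v)<0$, then $G_i<v$ and $\theta_i=0$. Condition 3 holds because $y_0=0$ when $v>0$.

Conversely, (4) gives $R_i\le\Delta_i$, with equality if $\theta_i=1$, and hence whenever $u_i<1$. So every site is best-responding. By (3), $G_i\le v$, with equality whenever $y_i>0$. Together with condition 3, this shows that the attacker is best-responding. ∎

**Relation to the transfer-vulnerable case.** If every $\alpha_i=1$, then $g_i(v)=a_i-c_i-v$ and $y_i=\theta_i\Delta_i$. The three conditions can then be solved exactly by sorting the numbers $a_i-c_i$, as Chan et al. [2012] do.

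### 3.2 THE SHAPE OF THE MSNE SET

Assumption 3 makes the characterization monotone in $v$. Let $S(v)\equiv\{i:g_i(v)>0\}$.

**Lemma 2** *Suppose $\kappa<1$ and $\sigma<1$.*

*(a) For almost every $v$, we have $u_i'(v)\ge(1-\sigma)/A_i(\mathbf 1)$ for $i\in S(v)$, $u_i'(v)=0$ for $i\notin S(v)$, and $g_i'(v)\le-(1-\sigma)$ for all $i$.*

*(b) We have $\partial m/\partial\theta_i>0$ and $\partial m/\partial u_i\le-(1-\sigma)\,y_i\sum_jT_{ij}\theta_j\le0$.*

*Proof.* Let $Q\ge0$ have row sums at most $\sigma$. The map $z\mapsto\mathbf 1-Qz$ is a contraction that preserves the unit cube. So the unique solution of $z=\mathbf 1-Qz$ has all its coordinates in $[1-\sigma,1]$. We use this fact twice.

(a) Take $v>0$ at which the Lipschitz function $u(\cdot)$ is differentiable. If $i\notin S(v)$, then $u_i$ attains its maximum value 1 at $v$, so $u_i'=0$. If $i\in S(v)$, then $u_iA_i=v+c_i$ holds in a neighborhood of $v$. Differentiating, with $z_i\equiv A_iu_i'$, gives

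$$z_i=1-\sum_{j\in S(v)}\frac{u_iW_{ij}}{A_j}z_j.$$

Since $A_j\ge d_j$, we have $W_{ij}/A_j\le T_{ij}$. Hence $z_i\in[1-\sigma,1]$ on $S(v)$. For every $i$, it follows that $g_i'=\sum_{j\in S(v)}W_{ij}z_j/A_j-1\le\sigma-1$.

(b) Now let $z$ solve $z_i=1-u_i\sum_jT_{ij}\theta_jz_j$. Differentiate (4), multiply its $i$th equation by $z_i$, and sum over $i$. This gives

$$dm=\sum_iz_ir_i\,d\theta_i-\sum_iy_i\Big(\sum_jT_{ij}\theta_jz_j\Big)du_i.$$

The claims follow from $z_i\ge1-\sigma$ and $r_i>0$. ∎

Let $m^-(v)$ and $m^+(v)$ be the minimum and maximum of $m(u(v),\theta)$ over $\theta\in\Theta(v)$.

**Proposition 2** *Suppose $\kappa<1$ and $\sigma<1$.*

1. *The attacker's equilibrium payoffs form an interval $[v_{\min},v_{\max}]$.*
2. *The set of MSNE is $X^*\times Y^*$, where $X^*$ is the segment from $u(v_{\min})$ to $u(v_{\max})$ and $Y^*$ is a polytope.*
3. *If $v_{\min}<v_{\max}$, then $Y^*$ is a single point, and $T_{ij}=0$ whenever $u_i$ and $u_j$ both vary along $X^*$.*
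4. *For $0<\xi\le1$, we have $m^-(v)\ge1+\xi/\Lambda$ if $0\le v\le v_{\min}-\xi$, and $m^+(v)\le1-\xi/\Lambda$ if $v\ge v_{\max}+\xi$.*

*Proof.* Let $v<v'$. By Lemma 2(a), $u(v)\le u(v')$, and every element of $\Theta(v)$ dominates every element of $\Theta(v')$. By Lemma 2(b),

$$m^-(v)\ge m^+(v').\tag{5}$$

Each $g_i$ has at most one zero. Removing these zeros cuts $(0,\infty)$ into at most $n+1$ open intervals, which we call *cells*. On a cell, $S=S(v)$ is constant and $\Theta(v)=\{\mathbf 1_S\}$. There are two kinds of cell.

- If $T$ vanishes on $S\times S$, the mass is the constant $\sum_{i\in S}\Delta_i$.
- If $T_{ij}>0$ for some $i,j\in S$, then by Lemma 2 the mass decreases at rate at least $(1-\sigma)^2(1-\kappa)\Delta_iT_{ij}/A_i(\mathbf 1)$.

The set of equilibrium payoffs is compact, and it is nonempty by Nash's theorem. By Proposition 1, it contains $v$ exactly when $m^-(v)\le1$ and either $v=0$ or $m^+(v)\ge1$. By (5), it is an interval.

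If $v_{\min}=v_{\max}$, then $u$ is fixed and the conditions (1) are linear in $y$. This gives part 2 in that case.

Suppose $v_{\min}<v_{\max}$. Then $1\ge m^-(v_{\min})\ge m^+(v_{\max})\ge1$. Since $m$ is strictly increasing in $\theta$, the least element of $\Theta(v_{\min})$ equals the greatest element of $\Theta(v_{\max})$. Call it $\mathbf 1_S$. The interval $(v_{\min},v_{\max})$ therefore lies in one cell and has constant mass, so $T$ vanishes on $S\times S$. Any other $\theta$ gives mass above 1 at $v_{\min}$, or below 1 at $v_{\max}>0$. Hence the MSNE are given, for $v\in[v_{\min},v_{\max}]$, by

$$(u_i,y_i)=\Big(\frac{v+c_i}{A_i(\mathbf 1)},\ \Delta_i\Big)\ \text{ for }i\in S,\qquad(u_i,y_i)=(1,0)\ \text{ for }i\notin S.$$

This proves parts 2 and 3.

For part 4, the interval $(v_{\max},v_{\max}+\xi)$ contains an open interval of length at least $\xi/(n+1)$ inside one cell. The mass there is below 1. It is either a rational constant of polynomial bit length, or it decreases at rate at least $2^{-\mathrm{poly}(N)}$. In both cases (5) gives the bound on $m^+$. The bound on $m^-$ follows in the same way from the interval $(v_{\min}-\xi,v_{\min})$, where the mass is above 1. ∎

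**Relation to network structure.** The investment probabilities are the same in all MSNE as soon as, in one MSNE, two sites that invest with positive probability are joined by an edge with $T_{ij}>0$.

### 3.3 COMPUTING ALL MSNE EFFICIENTLY

**Computing the investments.** Iterating $F_v$ does not give a polynomial bound, because its contraction factor can be exponentially close to 1. Instead we drop the constraint $u\le\mathbf 1$ and solve a convex program. Its solution either is the answer or identifies a site that does not invest.

We use the following consequence of the ellipsoid method [Grötschel et al., 1988, Section 4.3]. Suppose a convex body is given by a membership oracle, an inner ball and an outer ball. Given a linear objective and $\delta>0$, one can find a rational point within $\delta$ of the body whose value is within $\delta$ of the maximum. The time is polynomial in the bit length of these data and $\log(1/\delta)$.

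**Lemma 3** *In any game, given rational $v\ge0$, one can compute $\tilde u\in(0,1]^n$ with $D(\tilde u,u(v))\le\epsilon$ in time polynomial in $N$, the bit length of $v$ and $\log(1/\epsilon)$.*

*Proof.* Set $b_i=v+c_i$, write $u=u(v)$, and let $\hat u$ be the fixed point of $H$.

*Step 1: computing $\hat u$.* The map $\Phi\equiv H\circ H$ is nondecreasing on $z\ge0$, and

$$\Phi_i(z)=\frac{b_i}{a_i+\sum_jW_{ij}b_j/A_j(z)}.$$

The function $(t_0,\dots,t_k)\mapsto1/\sum_lt_l^{-1}$ is concave on the positive orthant, and each $A_j$ is positive and affine. So $\Phi_i$ is concave, and the set

$$K\equiv\{z\ge0:z\le\Phi(z)\}$$

is convex. It contains the box $[0,\Phi(0)]$, lies in the box $[0,b/a]$, and has an exact polynomial-time membership test.

For $z\in K$, the iterates of $\Phi$ increase, and they converge to $\hat u$ by Lemma 1. So $\hat u$ is the greatest element of $K$, and $\|\hat u-z\|_1=\sum_i\hat u_i-\sum_iz_i$ on $K$. Maximizing $\sum_iz_i$ therefore approximates $\hat u$ to any number of bits in polynomial time. Since $\hat u\ge\Phi(0)>0$, it also approximates $\hat u$ in the metric $D$.

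*Step 2: comparing $u$ with $\hat u$.* We claim that

$$D(u,\hat u)\le\log\hat\mu,\qquad\text{where }\hat\mu\equiv\max(1,\hat u_1,\dots,\hat u_n).\tag{6}$$

Let $\mu=e^{D(u,\hat u)}$ and suppose $\mu>1$. Lemma 1 gives $\hat u_k/\mu<H_k(u)<\mu\hat u_k$ for all $k$. As $u\le H(u)$, the distance must be attained at some $k$ with $u_k=\hat u_k/\mu$. Then $u_k<H_k(u)$, which forces $u_k=1$. So $\mu=\hat u_k$, proving (6).

*Step 3: fixing one site.* Compute $z$ with $D(z,\hat u)\le\delta\equiv\epsilon/(2n)$. If $z\le\mathbf 1$, then (6) gives $D(z,u)\le2\delta$, and we return $z$.

Otherwise let $i$ maximize $z_i$. Then $\hat u_i\ge e^{-2\delta}\hat\mu$, so $u_i\ge e^{-2\delta}$ by (6). Set $\tilde u_i=1$, delete coordinate $i$, add $W_{ji}$ to each remaining $a_j$, and recurse with the same $\delta$.

Let $u'$ be the exact solution of the reduced system, and let $\rho=D(u',u_{-i})$. If $\rho>2\delta$, then $u'$, extended by a 1 in coordinate $i$, is at distance exactly $\rho$ from $u$. Applying $F$ to both vectors gives $\rho<\rho$ by Lemma 1. So $\rho\le2\delta$.

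Each of the at most $n$ rounds thus adds at most $2\delta$ to the error. The coefficients in every round are sums of original coefficients, so their bit length stays polynomial. ∎

**Searching for the attacker's payoff.** The mass jumps at the zeros of the $g_i$, so we smooth it. For $0<\eta\le1$, let

$$\theta^\eta_i(v)\equiv\min(1,g_i(v)^+/\eta),\qquad m_\eta(v)\equiv m(u(v),\theta^\eta(v)).$$

If $\kappa<1$, then $m_\eta$ is $(\Lambda/\eta)$-Lipschitz and vanishes at $\bar v\equiv\max_iA_i(\mathbf 1)$. We can evaluate it to any number of bits using Lemma 3 and the linear system (4).

Given a target $t\ge1/2$ and a tolerance $\tau\le1/4$, the procedure $\mathrm{Search}(t)$ uses estimates of $m_\eta$ with error at most $\tau/2$. If the estimate at $0$ is at most $t$, it returns $0$. Otherwise it bisects $[0,\bar v]$, keeping an estimate above $t$ at the left end and at most $t$ at the right end. It returns the right end once the length is below $\tau\eta/(2\Lambda)$. Whether or not $m_\eta$ is monotone, the output $v$ satisfies

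$$m_\eta(v)\le t+\tau,\qquad\text{and}\qquad v=0\ \text{ or }\ m_\eta(v)\ge t-\tau.\tag{7}$$

**The algorithm.** Given $\epsilon\le1$, set $\delta=\epsilon/(4\Lambda)$, $\xi=\delta/(4\Lambda)$, $\tau=\xi/(4\Lambda)$ and $\eta=(1-\sigma)\xi$.

1. Compute $v_1=\mathrm{Search}(1+2\tau)$ and $v_2=\mathrm{Search}(1-2\tau)$.
2. Compute $\tilde u^1$ and $\tilde u^2$ within $\delta/2$ of $u(v_1)$ and $u(v_2)$. Let $\widehat X$ be the segment joining them.
3. Let $\widehat Y$ be the set of attacker strategies $y$ for which both $(\tilde u^1,y)$ and $(\tilde u^2,y)$ are $(\epsilon/2)$-MSNE. By (1), it is given by $O(n)$ rational linear inequalities.
4. Output $\widehat X\times\widehat Y$.

**Theorem 1** *All MSNE of a single-attack IDD game with $\kappa<1$ and $\sigma<1$ can be computed in polynomial time, in the sense of Definition 2. More precisely, $\widehat X$ is within Hausdorff distance $\epsilon$ of $X^*$, $\widehat Y$ contains $Y^*$, and every point of $\widehat X\times\widehat Y$ is an $\epsilon$-MSNE.*

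*Proof.* The algorithm makes polynomially many calls to Lemma 3, each with polynomially many bits of accuracy. It remains to prove correctness.

Every element of $\Theta(v)$ dominates $\theta^\eta(v)$. By Lemma 2(a), $g_i(v+\xi)\ge0$ implies $g_i(v)\ge\eta$, so $\theta^\eta(v)$ dominates every element of $\Theta(v+\xi)$. Hence

$$m^+(v+\xi)\le m_\eta(v)\le m^-(v).$$

We combine this with (5), (7) and Proposition 2(4).

- We have $m^+(v_1+\xi)\le1+3\tau$, so $v_1+\xi>v_{\min}-\xi$. Also $v_1=0$ or $m^-(v_1)>1$, so $v_1\le v_{\min}$.
- We have $m^+(v_2+\xi)<1$, so $v_2+\xi>v_{\max}$. Also $v_2=0$ or $m^-(v_2)\ge1-3\tau$, so $v_2<v_{\max}+\xi$.

Thus $v_1$ and $v_2$ are within $2\xi$ of $v_{\min}$ and $v_{\max}$. The endpoints of $\widehat X$ are therefore within $\delta$ of those of $X^*$. This gives the Hausdorff bound. Since $\Lambda\delta=\epsilon/4$, it also gives $Y^*\subseteq\widehat Y$.

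Now fix $y\in\widehat Y$. The left-hand sides of (1) are at most $3\epsilon/4$ at both endpoints of $X^*$. They are quadratic in $u$, and every term containing $u_iu_j$ has a factor $T_{ij}$ or $T_{ji}$. By Proposition 2(3), they are therefore affine along $X^*$. So they are at most $3\epsilon/4$ on all of $X^*$, and at most $\epsilon$ on $\widehat X$. ∎

If one equilibrium is enough, we can drop Assumption 3.

**Theorem 2** *An $\epsilon$-MSNE of a single-attack IDD game with $\kappa\le1$ can be computed in time polynomial in $N$ and $\log(1/\epsilon)$.*

*Proof.* First suppose $\kappa<1$. Take $\eta=\tau$, and let $v=\mathrm{Search}(1)$, $u=u(v)$ and $y=y(u,\theta^\eta(v))$. We bound the three left-hand sides of (1).

The first is at most $0$, because $R\le\Delta$. The second is $0$ if $g_i(v)\ge\eta$, and otherwise it is at most $\eta\Delta_i$ by (3). For the third, (3) gives $G_k\le v$ for all $k$, with equality at every targeted site. So the third is at most $v(1-m_\eta(v))\le\bar v\tau$.

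Compute nonnegative rational approximations of $u$ and $y$ within $\tau/n$, keeping $u\le\mathbf 1$. Rescale $y$ to mass 1 if $v>0$ or if its mass exceeds 1. By (7), these steps move the profile by $O(\tau)$. The result is an $O(\Lambda\tau)$-MSNE, and we choose $\tau$ accordingly.

If $\kappa=1$, first multiply each $1-\alpha_i$ by $1-\epsilon/(4\Lambda)$. This makes $\kappa<1$ and changes each payoff by at most $\epsilon/4$. Then compute an $(\epsilon/2)$-MSNE of the new game. ∎

## 4 LIMITS OF EFFICIENT COMPUTATION

In the next two theorems, $\alpha\in(0,1)$ is any fixed rational. The games have a single attack and an acyclic graph, satisfy the cost conditions, and have $\alpha_i=\alpha$ for all $i$.

When $\kappa>1$, a site can be pushed to invest without ever being targeted. Such a site acts as a threshold gate.

**Theorem 3** *For all fixed $\kappa_0>1$ and $\sigma_0>0$, finding an $\epsilon$-MSNE is PPAD-hard in games with $\kappa\le\kappa_0$ and $\sigma\le\sigma_0$. This holds with bounded degrees, bounded payoffs and $\epsilon=\Theta(n^{-4})$.*

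When $\sigma>1$, the function $u(v)$ need not be monotone. The single number $v$ can then encode a truth assignment.

**Theorem 4** *For all fixed $\kappa_0\in(0,1)$ and $\sigma_0>1$, consider games with $\kappa\le\kappa_0$ and $\sigma\le\sigma_0$. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes all their MSNE in polynomial time. Deciding whether such a game has a unique MSNE is coNP-hard.*

Theorem 1 approximates the sites' strategies in distance, but it does not bound the distance from $\widehat Y$ to $Y^*$. There is a numerical obstacle of the kind identified by Etessami and Yannakakis [2010]. The *square-root-sum problem* asks whether $\sum_l\sqrt{n_l}>K$ for given positive integers $n_l$ and $K$.

**Proposition 3** *The square-root-sum problem reduces to finding a point within $\ell_\infty$-distance $1/5$ of $Y^*$ in single-attack games with $\kappa<1$ and $\sigma<1$.*

We leave open the complexity of computing all MSNE on the boundary $\max(\kappa,\sigma)=1$, and the case of several simultaneous attacks.

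## APPENDIX: PROOFS FOR SECTION 4

We specify a game by $d$, $c$, $\Delta$ and $T$, with $\sigma\le2$ and a common $\alpha\in[0,1)$. These data are realized by

$$\widehat p_i=(1-\alpha)/3,\qquad\widehat q_{ij}=T_{ij}/3,\qquad L_i=d_i/\widehat p_i,\qquad C_i=d_i\Delta_i.$$

Unlisted entries of $T$ are zero. With $\beta\equiv\alpha/(1-\alpha)$, we have

$$A_i(u)=d_i+\sum_jT_{ij}d_j(\beta+u_j).$$

A profile is *$\delta$-well-supported* if every action played with positive probability is within $\delta$ of a best response. We use a standard conversion [Daskalakis et al., 2009]. In an $\epsilon$-MSNE, each player puts probability at most $\sqrt\epsilon$ on actions more than $\sqrt\epsilon$ worse than the best. Moving this probability to a best response gives an $O(nM\sqrt\epsilon)$-well-supported profile, where $M\ge1$ bounds the absolute payoffs.

### A.1 PROOF OF THEOREM 3

Take a directed graph with vertex set $V$ and in-neighborhoods $\mathrm{In}(\nu)$. For $f\in[0,1]^V$, write $\bar f_\nu\equiv\sum_{\mu\in\mathrm{In}(\nu)}f_\mu$. We seek $f$ such that, for all $\nu$,

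$$\bar f_\nu>5/8\ \Rightarrow\ f_\nu\le1/8,\qquad\bar f_\nu<3/8\ \Rightarrow\ f_\nu\ge7/8.\tag{8}$$

This is a $1/8$-approximate equilibrium of a threshold game. Deligkas et al. [2024] prove that finding one is PPAD-hard, even if all in-degrees and out-degrees are at most two.

**The game.** Fix a positive rational $t\le\min(\sigma_0,1)/2$ and a rational $\gamma\in(0,1/2)$ with $\psi\equiv(1-\gamma)(1-\gamma/2)>1/\kappa_0$. Let $h>0$ be a sufficiently small rational constant. The constants in $O(h)$ depend only on $\alpha$, $t$ and $\gamma$. Put $\lambda=h/|V|$ and $K_\nu=1+\beta|\mathrm{In}(\nu)|$. Each vertex has four sites.

| Site | $d$ | $c$ | $\Delta$ | Outgoing entries of $T$ |
|---|---|---|---|---|
| $s_\nu$ | $1$ | $(K_\nu+1/4)/2$ | $\lambda$ | $t$ to $r_\nu$; $h$ to $o_\mu$ for each $\mu\in\mathrm{In}(\nu)$ |
| $r_\nu$ | $h$ | $(1-\gamma)t\beta/h^2$ | $\lambda t/\gamma$ | $t$ to $o_\nu$; $t$ to $z_\nu$ |
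| $o_\nu$ | $1/h$ | $1/(2h)$ | $\psi\lambda t^2/\gamma$ | none |
| $z_\nu$ | $1/h^2$ | $1/h$ | $2\lambda t^2/\gamma$ | none |

The graph is acyclic, the degrees and payoffs are bounded, and the cost conditions hold. We have $\sigma\le2t\le\sigma_0$ and $\sum_i\Delta_i=O(h)$. The ratios defining $\kappa$ are, in the order of the table, $0$, $\gamma$, $1/\psi+O(h)$ and $1/2$. So $\kappa\le\kappa_0$.

**Its equilibria.** Take a $\delta$-well-supported profile with $\delta=h^2\lambda$. Note that $\delta/C_i$ and $\delta/c_i$ are $O(h)$, and that $c_i+\delta<a_i$.

If $y_i>0$, then $G_i\ge-\delta$, so $u_i>0$ and $R_i\le(1+O(h))\Delta_i$. Hence $y_0>0$, which implies $G_i\le\delta$ for all $i$. Every site therefore has $u_i\le(c_i+\delta)/A_i<1$, and so $R_i\ge(1-O(h))\Delta_i$.

Write $\pi_i\equiv\sum_jy_ju_jT_{ji}/\Delta_i$. For a constant $B$ independent of $h$, we obtain two rules.

- If $\pi_i<1-Bh$, then $y_i>0$. Hence $y_i/\Delta_i=1-\pi_i+O(h)$ and $u_i=(1+O(h))c_i/A_i$.
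- If $\pi_i>1+Bh$, then $u_i=0$.

The upper bound on $u_i$ gives $u_{z_\nu}=O(h)$ and $u_{o_\nu}\le1/2+O(h)$. Define $f_\nu\equiv\min(1,2u_{o_\nu})$. Then

$$A_{s_\nu}=K_\nu+\bar f_\nu/2+O(h),\qquad A_{r_\nu}=(1+O(h))\,t\beta/h^2.$$

Let $\omega_\nu\equiv(K_\nu+1/4)/(2K_\nu+\bar f_\nu)$. The first rule applies to $s_\nu$ and then to $r_\nu$. Up to additive errors $O(h)$, it gives

$$y_{s_\nu}/\Delta_{s_\nu}=1,\qquad u_{s_\nu}=\omega_\nu,\qquad y_{r_\nu}/\Delta_{r_\nu}=1-\gamma\omega_\nu,\qquad u_{r_\nu}=1-\gamma.$$

Apart from $r_\nu$, the site $o_\nu$ has at most two parents, and they contribute $O(h)$ to $\pi_{o_\nu}$. So

$$\pi_{o_\nu}=\frac{1-\gamma\omega_\nu}{1-\gamma/2}+O(h).$$

If $\bar f_\nu>5/8$, then $\omega_\nu$ is below $1/2$ by a constant independent of $h$, and the second rule gives $f_\nu=0$. If $\bar f_\nu<3/8$, then $\omega_\nu$ is above $1/2$ by such a constant, and the first rule gives $f_\nu=1-O(h)$. Thus (8) holds.

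Finally, $\delta=\Theta(1/n)$, so a suitable $\epsilon=\Theta(n^{-4})$ suffices for the conversion. ∎

### A.2 PROOF OF THEOREM 4

Take a CNF formula on $\ell$ variables. By including a fresh variable with a negative unit clause, we may assume that the all-true assignment does not satisfy it.

**Encoding the formula.** For $t\in[-1,1]$, let

$$z_1=t,\qquad z_{l+1}=3z_l^++3(-z_l)^+-2.$$

For a clause $C$, let $Z_C$ be the sum of $z_l^+$ over its positive literals and $(-z_l)^+$ over its negative literals. Put

$$P_*(t)\equiv\tfrac12-\sum_C(1-3Z_C)^+.$$

If the formula is unsatisfiable, the signs of the $z_l$ falsify some clause. That clause has $Z_C=0$, so $P_*(t)\le-1/2$ for every $t$. If the formula is satisfiable, take $z_\ell=\pm1$ and $z_l=\pm(z_{l+1}+2)/3$, with signs given by a satisfying assignment. Then $1/3\le|z_l|\le1$ for all $l$, and $P_*(z_1)=1/2$.

List the functions $\pm z_l$, $1-3Z_C$ and $P_*$ in their order of evaluation. Each has the form

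$$P_i(t)=b_i+\gamma_it-\sum_{j<i}\omega_{ij}P_j(t)^+.$$

Negative weights $\omega_{ij}$ occur only on the terms $(\pm z_l)^+$, and $|z_l|<3^\ell$. We remove them by adding the positive functions $3^\ell-(\pm z_l)^+$ to the list and substituting. So we may assume $\omega\ge0$. At $t=1$, every $z_l$ equals 1. Hence every $P_i(1)$ is nonzero, and $P_*(1)<0$.

Let $k$ be the length of the list, and let $h$ be a small constant chosen below. Multiplying the $i$th function by the $i$th power of a small positive rational, we may assume

$$|b_i|+|\gamma_i|+\sum_j\omega_{ij}\le h^2/k.$$

The sign statements about $P_*$ and the $P_i(1)$ now hold with a known margin $\chi>0$ of polynomial bit length.

**Three fixed sites.** These sites will cancel the term $-v$ in $g_i(v)$ while preserving the cost conditions. Fix a rational $s$ with $1<s<\min(\sigma_0,2)$, and set

$$(d_1,d_2,d_3)=(4,E,E^2),\qquad c_1=1,\qquad c_2=E-1,\qquad T_{21}=s,\qquad T_{32}=1.$$

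The rational constants $E>2$ and $c_3\in(0,1)$ are chosen next. Near $v=1$, all three sites have $g_i(v)>0$, and

$$u_1=\frac{v+1}4,\qquad u_2=\frac{v+E-1}{E+4s\beta+s(v+1)},\qquad u_3=\frac{v+c_3}{E^2+E(\beta+u_2)}.$$

Up to and including (9), all quantities are evaluated at $v=1$. Choose $E$ so large that $su_2>1$ and $A_3/d_3<s$. Differentiation gives

$$J\equiv A_3u_3'=1+\frac E{A_2}u_3(su_2-1).$$

As $c_3\to0$, this tends to a limit above 1. Fix $c_3$ so that $J>1+c_3$. Define

$$\overline T\equiv\frac1{d_3u_3'}=\frac{A_3}{d_3J},\qquad\Gamma\equiv1+u_3(su_2-1).$$

Since $\Gamma>J$ and $A_3>d_3$, we have

$$\overline T<s,\qquad\overline Td_3u_3=\frac{1+c_3}J<1,\qquad\zeta\equiv\Gamma\overline T-1>0.\tag{9}$$

From here on, implicit constants depend only on $\alpha$, $s$, $E$ and $c_3$. We take $h$ sufficiently small in terms of these and $\kappa_0$, and we put $\eta=h^5\min(1,\chi)$.

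**Formula sites.** Add one site for each $P_i$, with labels distinct from $1,2,3$. Set

$$d_i=2,\qquad T_{i3}=(1+\gamma_i)\overline T,\qquad T_{ij}=\omega_{ij}\overline A_j/2,\qquad c_i=\overline A_i-1-\eta b_i,$$

where

$$\overline A_i\equiv2+T_{i3}d_3(\beta+u_3(1))+(1+\beta)\sum_{j<i}\omega_{ij}\overline A_j.$$

Thus $\overline A_i$ is the value of $A_i$ when $u_3=u_3(1)$ and no formula site invests. These numbers solve a triangular linear system, so they have polynomial bit length, and $2\le\overline A_i=O(1)$. In particular $c_i>0$. By (9), we have $\sigma\le s$ and $a_i-c_i=1-\overline Td_3u_3(1)+O(h)>0$.

For $v=1+\eta t$ with $|t|\le1$, equation (3) and the definition of $\overline T$ give

$$g_i(v)=\eta(b_i+\gamma_it)-\sum_{j<i}\omega_{ij}\frac{\overline A_j}{A_j}g_j(v)^++O(\eta^2).$$

Since $A_j\ge2$ and $\sum_j\omega_{ij}\le h^2$, induction gives $|g_i(v)|\le\eta$. Hence $A_j=g_j(v)+c_j+v=\overline A_j+O(\eta)$. A second induction, again using $\sum_j\omega_{ij}\le h^2$, gives uniformly in $i$

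$$g_i(1+\eta t)=\eta P_i(t)+O(\eta^2).\tag{10}$$

So $g_i$ has the sign of $P_i$ wherever $|P_i|\ge\chi$.

**Attack probabilities.** Let $\Delta_1=h$, $\Delta_2=h^2$, $\Delta_3=h^3$ and $\Delta_*=h^4$. Give every other formula site $\Delta_i=h^5/k$. Between formula sites $T_{ij}=O(h^2/k)$, so $\kappa=O(h)\le\kappa_0$.

Let $|v-1|\le\eta$ and $\theta\in\Theta(v)$. By (4), $y_*=\theta_*h^4+O(h^5)$, and the other formula sites have total mass $O(h^5)$. Also

$$y_3=\Delta_3-\overline T\theta_*h^4+O(h^5),\qquad y_2=\Delta_2-u_3y_3,\qquad y_1=\Delta_1-su_2y_2.$$

These sites therefore have total mass $m_0-\zeta\theta_*h^4+O(h^5)$, where

$$m_0\equiv\Delta_1+(1-su_2(1))\Delta_2+\Gamma\Delta_3=h+O(h^2).$$

Finally, add two isolated sites, labeled $-$ and $+$, with $d_\pm=2$ and $c_\pm=1\mp\eta$. Then $g_\pm(v)=1\pm\eta-v$. Let $\Delta_-=1/2$ and $\Delta_+=1-m_0+\zeta h^4/2\in(1/2,1)$. The whole game is acyclic and satisfies the cost conditions. For $|v-1|\le\eta$, its mass is

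$$m=1+\tfrac12\theta_--(1-\theta_+)\Delta_++\zeta h^4\big(\tfrac12-\theta_*\big)+O(h^5).\tag{11}$$

**Exact equilibria.** We apply Proposition 1. For $v<1-\eta$, the two isolated sites alone have mass above 1. For $v>1+\eta$, the total mass is $O(h)$. Neither range contains an MSNE.

At $v=1+\eta$, equation (10) fixes every coordinate of $\theta$ at the formula sites, with $\theta_*=0$. Only $\theta_+$ is free. The mass is affine in $\theta_+$ and passes from below 1 to above 1. So there is exactly one MSNE at this value.

If the formula is unsatisfiable, then $\theta_*=0$ and $\theta_+=1$ throughout $[1-\eta,1+\eta)$. By (11), the mass there exceeds 1, so the MSNE is unique.

If the formula is satisfiable, then $g_*$ has a zero in $(1-\eta,1+\eta)$. At this zero, fix the other coordinates of $\theta$ and vary $\theta_*$ over $[0,1]$. By (11), the mass equals 1 at some $\theta_*=1/2+O(h)$. This is a second MSNE, and it has $y_*\ge h^4/3$. Hence deciding uniqueness is coNP-hard.

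**Approximate equilibria.** Suppose the formula is unsatisfiable. We show that $y_*=0$ in every $\delta$-well-supported profile, for a sufficiently small $\delta=2^{-\mathrm{poly}(N)}$. Let $v=\max_{0\le i\le n}G_i$.

We repeat the first part of the proof of Proposition 1. If $y_i>0$, then $G_i\ge v-\delta$, so $u_i>0$ and $y_i\le\Delta_i+\delta/d_i$. Since $\kappa<1$, it follows that $y_i=0$ implies $u_i=1$. Therefore

$$\big(1-\delta/\min_ic_i\big)F_v(u)\le u\le F_v(u).$$

By (2), $u$ is within $\Lambda^{O(1)}\delta$ of $u(v)$.

If $v<1-\eta$, both isolated sites have $u_\pm<1$. Then $y_-+y_+\ge\Delta_-+\Delta_+-\delta>1$, which is impossible. If $v>1+\eta+\delta$, neither is targeted. Then $y_0>0$, which is impossible because $v>\delta$.

So $v$ is within $\delta$ of $[1-\eta,1+\eta]$, where $g_*\le-\eta\chi/2$ by (10). Hence

$$G_*(u)-v\le A_*(u)-c_*-v\le-\eta\chi/2+\Lambda^{O(1)}\delta<-\delta,$$

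and $y_*=0$.

By the conversion, for a suitable $\epsilon=2^{-\mathrm{poly}(N)}$, every $\epsilon$-MSNE has $y_*\le\sqrt\epsilon\le h^4/9$. If instead the formula is satisfiable, every $\epsilon$-description contains a point with $y_*\ge h^4/3-\epsilon\ge2h^4/9$. Maximizing $y_*$ over the listed polytopes by linear programming thus decides satisfiability. ∎

### A.3 PROOF OF PROPOSITION 3

Let the input be $n_1,\dots,n_k,K$. The equality $\sum_l\sqrt{n_l}=K$ requires every $n_l$ to be a perfect square, a case we can decide directly. So assume that equality fails.

Take $\alpha=0$ and all $d_i=2$. For each $l$, choose a rational $\rho_l>0$ with $2<\rho_l^2n_l<3$. Create two sites joined by $T=1/2$ in both directions, each with $c=\rho_l^2n_l-2$ and $\Delta=1/(10k)$. At $v=1$, both have $u=\rho_l\sqrt{n_l}-1$, since this number lies in $(0,1)$ and solves $u(2+u)=1+c$.

Add an isolated site $e$ with $c_e=1$. Add a site $f$ with an entry $T=h/\rho_l$ to one site of the $l$th pair for each $l$, and with $c_f=1+2h(K-\sum_l1/\rho_l)$. Let $\Delta_e=\Delta_f=3/4$. For a small $h>0$ of polynomial bit length, we have $0<c_f<2$, $\kappa<1$ and $\sigma<1$. Moreover,

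$$g_e(v)=1-v,\qquad g_f(1)=2h\Big(\sum_l\sqrt{n_l}-K\Big).$$

At $v=0$ the mass is at least $3/2$, so every MSNE has $v>0$ and mass 1. The pairs have total mass at most $1/5$. Hence both $e$ and $f$ are targeted, and $g_e(v),g_f(v)\ge0$.

Recall that $g_f$ is strictly decreasing. If $g_f(1)>0$, then $v\le1$ gives $g_f(v)>0$, so $y_f=3/4$. If $g_f(1)<0$, then $v<1$, so $y_e=3/4$ and $y_f\le1/4$. An approximation of $y_f$ within $1/5$ distinguishes the two cases. ∎
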